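# Impatient Bandits with User Contexts: The Limits of Progressive Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems that target long-term outcomes use early engagement to learn before rewards arrive. Zhang et al. (2026) quantify the benefit. With $K$ items and no user contexts, Thompson sampling has Bayesian regret $O(\sqrt{K v_t\log K})$ in every batch $t$, up to rounding, where $v_t$ is the posterior variance that would remain under full feedback. The filter they deploy, however, is contextual. We determine how far the guarantee extends to their Gaussian contextual model, assuming i.i.d. items and a fixed mix of contexts in each batch.

When the prior covariance is separable across contexts and outcomes, the guarantee survives if all outcomes share one delay. We show that it fails when outcomes arrive progressively. Up to logarithms, the worst-case regret of Thompson sampling becomes $K\sqrt{v_t}$, and revealing an outcome *earlier* can multiply its regret in some batches by $\sqrt K$. A forced-exploration policy recovers the original guarantee within a factor of two. For general Gaussian priors no policy recovers it. With bounded prior reward variance, the best guarantee that can hold in every batch is $(Kv_t)^{1/3}$, up to logarithms.

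## 1. Introduction

A platform that waits two months to measure a recommendation learns slowly. Zhang et al. (2026) address this with *progressive feedback*: each recommendation produces several outcomes, revealed at different delays, and a Gaussian filter combines those that have arrived. For their Impatient Bandit algorithm, without user contexts and up to rounding, they prove

$$\mathrm{Reg}_t\ \le\ \sqrt{2K\log K\cdot v_t}\ =\ e^{-\mathrm{VoPF}(t)}\sqrt{2K\log K\cdot v_t^{\rm del}}.\tag{1}$$

Here $v_t$ is the uncertainty about an item's mean reward that would remain had every user received that item. The quantity $v_t^{\rm del}$ is the same uncertainty computed from complete trajectories only. The *Value of Progressive Feedback* (VoPF) measures the gap between them. It depends on the environment alone, so (1) lets a platform assess a signal before running an experiment.

Their Appendix C extends the algorithm to user contexts, and their A/B test uses the contextual filter. Their regret analysis does not cover this extension. We ask whether (1) can be strengthened to include it.

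Personalization creates a specific obstacle. The filter combines late outcomes from old cohorts with early outcomes from recent cohorts. Old cohorts received an item before the system knew whom it suits, so they cover all contexts thinly. Recent cohorts cover a few contexts heavily. If two outcomes are useful only in combination, the filter learns only where the cohorts overlap, and the overlap can be very small.

### 1.1 Contributions

The table summarizes our results under Assumptions 1 and 2 below. It omits rounding and logarithms in $K$ and $t$, and takes the prior reward variance to be bounded.

| Prior and delays | Thompson sampling | Attainable by some policy in every batch |
|---|---|---|
| Separable, equal delays | $\sqrt{Kv_t}$ | $\sqrt{Kv_t}$ |
| Separable, arbitrary delays | $K\sqrt{v_t}$, tight in the worst case | $\sqrt{Kv_t}$ |
| Arbitrary Gaussian | $\sqrt{Kt\,v_t}$, tight in the worst case | $(Kv_t)^{1/3}$, tight in the worst case |

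**Progressive feedback can square the price of bandit feedback.** Our main construction has a separable prior and three outcomes. In it, the factor $K$ under the square root in (1) must be replaced by $K^2/\mathrm{polylog}\,K$. This holds for every policy that concentrates on plausibly optimal items (Theorem 2). With the same prior and noise, (1) holds when all outcomes are immediate and when all are fully delayed (Proposition 1).

**Two remedies for separable priors.** Thompson sampling meets the bound for batch $t$ by batch $2t$, and no lag of $o(t)$ suffices in general. A policy that keeps recommending items it knows to be inferior meets the bound on time, within a factor of two (Theorem 4).

**A barrier for all policies.** For general priors, two contexts suffice to rule out (1) for every policy. The best uniform factor is $e^{-\frac23\mathrm{VoPF}}$ in place of $e^{-\mathrm{VoPF}}$. Thompson sampling can incur linear regret for as long as the rewards are delayed (Theorems 5 and 6).

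## 2. Related Work

**Comparisons with full feedback.** McDonald et al. (2023) introduced the Impatient Bandit algorithm. The proof of (1) builds on Qin and Russo (2023), who bound per-period regret by a full-feedback precision in a model with one scalar outcome per user. We use their reduction from regret to posterior variance, and their observation that probability matching cancels inverse sampling probabilities.

**Informative but inferior actions.** Russo and Van Roy (2018) show that Thompson sampling can ignore revealing actions. In partial monitoring, the need for such actions leads to $T^{2/3}$ minimax regret (Bartók et al., 2014; Kirschner et al., 2020). Theorem 5 uses this mechanism, and realizes it with i.i.d. Gaussian items, Bayesian regret and the benchmark $v_t$. Forced exploration is also standard (Langford and Zhang, 2007). Our analysis of it uses the fact that Bayesian selection loss is quadratic in estimation error, as in Komiyama et al. (2021).

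**Intermediate outcomes.** Vernade et al. (2020) and Esposito et al. (2023) prove lower bounds for delayed bandits with a finite intermediate state. Lee and Kosorok (2026) study contextual bandits with a surrogate and a budget of primary outcomes. These results concern cumulative regret in other observation models.

**What is different here.** Separable covariances are common in multi-task Gaussian process regression, where they are known to simplify when all outputs are observed at the same inputs (Bonilla et al., 2007). Under progressive feedback, an adaptive policy observes different outputs on different context distributions. To our knowledge, Theorem 2 is the first regret lower bound based on this mismatch.

## 3. Problem Formulation

We use the model of Zhang et al. (2026, Appendix C), without item features. There are $K\ge2$ items and $J$ outcomes, with delays $d_1\le\dots\le d_J$. Outcome $j$ of a user in batch $s$ is visible in batch $t$ if $t>s+d_j$. It is therefore visible for the first $n_j(t)=(t-1-d_j)_+$ batches.

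**Assumption 1 (Gaussian Items).** The item parameters $\Theta_a\in\mathbb R^{k\times J}$ are i.i.d. Gaussian, and their stacked columns have covariance $\Sigma\succ0$. A user with context $x$ who receives item $a$ produces $Y\sim N(\Theta_a^\top x,V)$, where $V\succ0$ and noise is independent across users. The reward is $r^\top Y$ for some $r\neq0$.

The source does not specify how contexts arise. We take the audience to be stable.

**Assumption 2 (Stable Audience).** Contexts lie in a finite set $\mathcal X\subset\mathbb R^k\setminus\{0\}$. Every batch has $m_x$ users with context $x$, where $m_x\ge2K$ is a multiple of $K$.

Let $\nu(x)=m_x/\sum_{x'}m_{x'}$. The prior is *separable* if $\Sigma=\Gamma\otimes S$, where $\Gamma$ acts on outcomes and $S$ on context features.

Write $R_a(x)=x^\top\Theta_ar$ and $A^*(x)=\arg\max_aR_a(x)$. A policy knows the model and sees the history $\mathcal H_t$. It gives item $a$ to a possibly random fraction $q_{t,a}(x)$ of the users with context $x$. Its Bayesian regret in batch $t$ is

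$$\mathrm{Reg}_t=\mathbf E\sum_x\nu(x)\sum_aq_{t,a}(x)\big(R_{A^*(x)}(x)-R_a(x)\big).$$

### 3.1 The Value of Progressive Feedback with Contexts

Let $v_t(x)$ be the variance of $R_a(x)$ given the outcomes that would be visible in batch $t$ had every earlier user received $a$. Put $v_t=\sum_x\nu(x)v_t(x)$ and $\sigma^2=v_1$. Define $v_t^{\rm del}$ in the same way from complete trajectories only, and set

$$\mathrm{VoPF}(t)=\tfrac12\log\big(v_t^{\rm del}/v_t\big).$$

With one context this is the mutual information defined by Zhang et al., and (1) is the inequality established in the proof of their Theorem 1.

Throughout, $\gamma_K\in[\frac12,\sqrt{2\log K}]$ is the expected maximum of $K$ independent standard normals. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4. Algorithm Overview

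**The filter.** Let $w_j^\top$ be row $j$ of the inverse of the lower Cholesky factor of $V$. The whitened outcomes $w_j^\top Y$ have independent unit noise and become visible at the same times as the original outcomes. For $q:\mathcal X\to[0,1]$, put $W(q)=\sum_xm_xq(x)xx^\top$. Under any policy, the items are independent and Gaussian given $\mathcal H_t$, with precisions

$$\Sigma^{-1}+\sum_jw_jw_j^\top\otimes\sum_{s\le n_j(t)}W(q_{s,a}).\tag{2}$$

**Thompson sampling.** Let $p_{t,a}(x)=\mathbb P(A^*(x)=a\mid\mathcal H_t)$. The unrounded algorithm draws each user's item independently from $p_t(x)$. The policy $\pi^{\rm TS}$ instead rounds $p_t(x)$ deterministically within each context. With $\epsilon=K/\min_xm_x$, the procedure of Zhang et al. (2026, Appendix E) guarantees

$$|q_{t,a}(x)-p_{t,a}(x)|\le\epsilon,\qquad q_{t,a}(x)\ge(1-\epsilon)\,p_{t,a}(x).$$

Below, $O(\epsilon)$ denotes a term of size at most $2K\epsilon\sigma\sqrt{2\log K}$.

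**Focused policies.** We call a policy *focused* if, for all $t,a,x$,

$$\mathbf E[q_{t,a}(x)\mid\mathcal H_t]\le K^2p_{t,a}(x)+\epsilon.$$

Both versions of Thompson sampling are focused. So is any elimination rule that withholds $a$ from $x$ whenever $p_{t,a}(x)<K^{-2}$.

**Forced exploration.** The policy $\pi^{e}$ uses deterministic rates $e_t(x)\in(0,1]$ that are non-increasing in $t$. In batch $t$ it gives each item to $\lceil e_t(x)m_x/K\rceil$ users with context $x$. Every other user receives the item with the largest posterior mean at their context, computed from the exploration data alone.

## 5. Theoretical Results

Assumptions 1 and 2 are in force throughout. Proofs are in the appendices.

### 5.1 Warm-up: Outcomes That Arrive Together

**Proposition 1 (Equal Delays).** *If the prior is separable and $d_1=\dots=d_J$, then for every $t$,*

$$\mathrm{Reg}_t(\pi^{\rm TS})\le\sqrt{2K\log K\cdot v_t}+O(\epsilon).$$

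This covers both extremes, immediate feedback and purely delayed feedback. One might expect the progressive case to lie between them.

### 5.2 Separable Priors with Progressive Feedback

**Theorem 2 (Squared Price of Bandit Feedback).** *There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$ and $L\ge1$ be integers, let $T=2KL+1$, and let $m_0\ge K^4$ be a multiple of $K$. There is an instance with a separable prior, $K$ contexts of $m_0$ users each, three outcomes and $r=(1,1,1)$ such that, for every focused policy and all $T-L\le t\le T$,*

$$v_t\le\frac{C\log^4K}{K^2}\qquad\text{and}\qquad\mathrm{Reg}_t\ge\frac{c}{\log^2K}.$$

*In particular, $\mathrm{Reg}_t\ge cK\sqrt{v_t}/\log^4K$.*

Since $m_0$ can be arbitrarily large, rounding does not explain the gap.

**Overview of proof approach.** The three outcomes have means $f$, $h$ and $g-h$, so the mean reward is $f+g$. The *affinity* $f$ is measured early and accurately. It leaves each item competitive in about $\log K$ of the $K$ contexts. The *quality* $g$ decides among the competitors, but it is masked by a large nuisance $h$ that takes many batches to measure.

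All three components share a kernel that is nearly of rank $O(\log^3K)$. Under full feedback, $h$ can be subtracted in every context, and $g$ is then learned by pooling across contexts. The nuisance itself cannot be pooled, because its scale amplifies the small full-rank part of the kernel.

Under Thompson sampling, an item has third outcomes from a $1/K$ share of each context. It has accurate measurements of $h$ in roughly a $1/K$ fraction of contexts. Its usable share of the data is therefore about $1/K^2$.

**Corollary 3 (Earlier Feedback Can Hurt).** *In the instance of Theorem 2, lengthen the delay of the first outcome to equal that of the third. Then $\mathrm{Reg}_t(\pi^{\rm TS})\le C(\log K)^{5/2}/\sqrt K$ for all $T-L\le t\le T$.*

**Theorem 4 (Guarantees for Separable Priors).** *For any separable prior, any delays and every $t$:*

1. $\mathrm{Reg}_t(\pi^{\rm TS})\le K\sqrt{(1+\log t)\,v_t}+O(\epsilon)$.
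2. $\mathrm{Reg}_{2t}(\pi^{\rm TS})\le\sqrt{2K\log K\cdot v_t}+O(\epsilon)$.
3. *With $e_t(x)=\min\{1,\sqrt{Kv_t/v_1(x)}\}$, we have* $\mathrm{Reg}_t(\pi^e)\le2\sqrt{2K\log K\cdot v_t}+O(\epsilon)$.

Theorem 2 with $L=1$ shows that part 1 is tight up to powers of $\log K$.

It also shows that $2t$ in part 2 cannot be replaced by $t+o(t)$, even with a larger absolute constant. To see this, take $K$ large, and then $L$ so large that the lag at $t=T-L$ is at most $L$.

Part 3 shows that the loss is avoidable. By Theorem 2, any policy that avoids it must be unfocused.

### 5.3 General Gaussian Priors

Without separability, the early behavior of one group may predict the reward of another group.

**Theorem 5 (Lower Bounds with Two Contexts).** *Let $K,T\ge2$, and let $m_0$ be any sufficiently large multiple of $K$. There are instances with two contexts of $m_0$ users each, three outcomes and $\sigma^2\le2$, as follows.*

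1. *For each $v\in(0,1/K]$, there is an instance with $v_t\le vT/(t-1)$ for $2\le t\le T$, on which every policy satisfies*
$$\frac1T\sum_{t=1}^T\mathrm{Reg}_t\ge\frac{c\,(Kv)^{1/3}}{\log K}.$$
2. *There is an instance with $v_t\le C\log K/(K(t-1))$ for $2\le t\le T$, on which Thompson sampling, rounded or not, has $\mathrm{Reg}_t\ge c/\sqrt{\log K}$ for all $t\le T$.*

**Theorem 6 (Guarantees for General Priors).** *For any Gaussian prior, any delays and $t\ge2$:*

1. *With $e_t(x)=\min\{1,(Kv_t/\sigma^2)^{1/3}\}$, we have* $\mathrm{Reg}_t(\pi^e)\le2\sqrt{2\log K}\,(\sigma Kv_t)^{1/3}+O(\epsilon)$.
2. $\mathrm{Reg}_t(\pi^{\rm TS})\le\sqrt{2K\log K\cdot(t-1)v_t}+O(\epsilon)$.

Fix $K$ and take $v=1/T$ in Theorem 5. Every policy then has cumulative regret $\Omega(T^{2/3})$. A guarantee of order $v_t^{\,\alpha}$ in every batch, with $\frac13<\alpha<1$, would give $O(T^{1-\alpha})=o(T^{2/3})$. The exponent $\frac13$ is therefore optimal, and

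$$v_t^{1/3}=e^{-\frac23\mathrm{VoPF}(t)}\,(v_t^{\rm del})^{1/3}.$$

## 6. Discussion

Without contexts, (1) says that a high VoPF translates into low regret for Thompson sampling. With contexts, it also matters whose outcomes carry the information. Under a separable prior, Thompson sampling meets (1) at worst a factor of two late. Under a general prior, collecting the information may require inferior recommendations, and every policy must pay for them.

Our instances are worst cases, and the separation in Theorem 2 is asymptotic in $K$. They do not show that these effects are large for priors fitted to real engagement data. We leave open the exact logarithmic factors, as well as upper bounds with item features or randomly drawn contexts.

## Overview of Appendices

- Appendix A: Proofs of Proposition 1 and Theorems 4 and 6
- Appendix B: Proofs of Theorem 2 and Corollary 3
- Appendix C: Proof of Theorem 5

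## Appendix A. Regret Upper Bounds

### A.1 Helpful Lemmas

Put $\Lambda_t=\sum_jn_j(t)w_jw_j^\top$ and

$$s_t^2(x;q)=(r\otimes x)^\top\big(\Sigma^{-1}+\Lambda_t\otimes W(q)\big)^{-1}(r\otimes x).$$

This is the posterior variance of $R_a(x)$ if item $a$ receives the share $q$ in every batch. Thus $v_t(x)=s_t^2(x;1)$, which is non-increasing in $t$. Matrix inversion is order-reversing and convex, so $s_t^2(x;q)$ is non-increasing and convex in $q$. Also,

$$s_t^2(x;\kappa q)\le s_t^2(x;q)/\kappa\qquad\text{for }0<\kappa\le1.\tag{3}$$

**Lemma 7 (Variance Weighted by Exposure).** *If the prior is separable, then $\sum_x\nu(x)q(x)s_t^2(x;q)\le v_t$ for every $q:\mathcal X\to[0,1]$.*

*Proof.* Let $y_1,\dots,y_k$ be the eigenvalues of $\tilde W=S^{1/2}W(q)S^{1/2}$. Diagonalizing $\tilde W$ gives

$$\sum_xm_xq(x)s_t^2(x;q)=\operatorname{tr}\big[(rr^\top\otimes\tilde W)(\Gamma^{-1}\otimes I+\Lambda_t\otimes\tilde W)^{-1}\big]=\sum_i\psi(y_i),$$

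where $\psi(0)=0$ and $\psi(y)=r^\top(\Gamma^{-1}/y+\Lambda_t)^{-1}r$ for $y>0$. The function $\psi$ is non-decreasing. Since $W(q)\preceq W(1)$, each ordered eigenvalue is largest at $q=1$. Dividing by $\sum_xm_x$ gives the claim. ∎

Let $\sigma_{t,a}^2(x)=\operatorname{Var}(R_a(x)\mid\mathcal H_t)$. Under $\pi^{\rm TS}$, define

$$U_t=\mathbf E\sum_x\nu(x)\sum_a\sigma_{t,a}(x)\,p_{t,a}(x)\sqrt{2\log(1/p_{t,a}(x))}.$$

**Lemma 8 (Reduction to Posterior Variance).** *We have*

$$U_t^2\le2\log K\cdot\mathbf E\sum_{x,a}\nu(x)p_{t,a}(x)\sigma_{t,a}^2(x),\tag{4}$$

$$U_t\le\mathbf E\sum_{x,a}\nu(x)\sigma_{t,a}(x)\sqrt{p_{t,a}(x)}.\tag{5}$$

*Moreover, if $U_t\le B/\sqrt{1-\epsilon}$, then $\mathrm{Reg}_t(\pi^{\rm TS})\le B+O(\epsilon)$.*

*Proof.* Inequality (4) follows from Cauchy–Schwarz, because the entropy of $p_t(x)$ is at most $\log K$. Inequality (5) follows from $2p\log(1/p)\le1$.

Given $\mathcal H_t$, the regret of the allocation $p_t(x)$ equals

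$$\sum_a\mathbf E\Big[\big(R_a(x)-\mathbf E[R_a(x)\mid\mathcal H_t]\big)\mathbf 1\{A^*(x)=a\}\ \Big|\ \mathcal H_t\Big].$$

Let $Z$ be standard normal and let $E$ be an event of probability $p$. Jensen's inequality gives $e^{y\mathbf E[Z\mid E]}\le e^{y^2/2}/p$ for all $y>0$, so $\mathbf E[Z\mid E]\le\sqrt{2\log(1/p)}$. The allocation $p_t$ therefore has expected regret at most $U_t$.

Each item has expected gap $\gamma_K\sqrt{v_1(x)}$ at $x$, so rounding adds at most $K\epsilon\gamma_K\sigma$. Finally, the hypothesis gives $U_t\le B+\epsilon U_t$, and (4) gives $U_t\le\sigma\sqrt{2\log K}$. ∎

### A.2 Thompson Sampling

**Proof of Proposition 1 and Theorem 4, part 2.** Suppose there is a deterministic $n\le t'$ such that the precision (2) in batch $t'$ dominates $\Sigma^{-1}+\Lambda_t\otimes W(\bar q_a)$, where $\bar q_a=\frac1n\sum_{s\le n}q_{s,a}$. By convexity,

$$\sigma_{t',a}^2(x)\le\frac1n\sum_{s\le n}s_t^2(x;q_{s,a}).$$

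The allocation $q_{s,a}$ is $\mathcal H_s$-measurable, and $\mathbf E[p_{t',a}(x)\mid\mathcal H_s]=p_{s,a}(x)\le q_{s,a}(x)/(1-\epsilon)$. Lemma 7 then gives

$$\mathbf E\sum_x\nu(x)p_{t',a}(x)\sigma_{t',a}^2(x)\le\frac{v_t}{1-\epsilon}.$$

Summing over $a$ and applying Lemma 8 yields $\mathrm{Reg}_{t'}\le\sqrt{2K\log K\cdot v_t}+O(\epsilon)$.

For equal delays, take $t'=t$ and $n=\max\{1,n_1(t)\}$. For arbitrary delays, take $t'=2t$ and $n=t$. The domination holds because $n_j(t)\ge1$ implies $n_j(2t)\ge t\ge n_j(t)$. ∎

**Proof of Theorem 4, part 1.** Put $\underline p_a(x)=\max\{\min_{s\le t}p_{s,a}(x),\,1/(Kt)\}$. Since $p_{1,a}(x)=1/K$, we have $\sum_{s\le n}q_{s,a}\ge(1-\epsilon)n\,\underline p_a$ for every $n\le t$. By (2) and (3),

$$\sigma_{t,a}^2(x)\le s_t^2(x;\underline p_a)/(1-\epsilon).$$

Stopping at the first $s$ with $p_{s,a}(x)<1/y$ shows that $\mathbb P(A^*(x)=a,\ \underline p_a(x)<1/y)\le1/y$. This probability is also at most $1/K$. Hence

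$$\mathbf E\frac{p_{t,a}(x)}{\underline p_a(x)}=\mathbf E\frac{\mathbf 1\{A^*(x)=a\}}{\underline p_a(x)}\le\int_0^{Kt}\min\Big\{\frac1K,\frac1y\Big\}\,dy=1+\log t.$$

By (5), Cauchy–Schwarz and Lemma 7,

$$U_t\le\sum_a\Big((1+\log t)\,\mathbf E\sum_x\nu(x)\underline p_a(x)\sigma_{t,a}^2(x)\Big)^{1/2}\le K\sqrt{\frac{(1+\log t)v_t}{1-\epsilon}}.$$

Lemma 8 completes the proof. ∎

**Proof of Theorem 6, part 2.** The first batch alone gives $\sum_{s\le n}q_{s,a}\ge(1-\epsilon)n/(K(t-1))$ for $n\le t-1$. Thus $\sigma^2_{t,a}(x)\le K(t-1)v_t(x)/(1-\epsilon)$ by (3). Apply Lemma 8 with (4). ∎

### A.3 Forced Exploration

At context $x$, exploration uses a fraction at most $e_t(x)+\epsilon$ of the users. Each has expected regret $\gamma_K\sqrt{v_1(x)}$.

The exploration design is deterministic and identical across items. Because the rates are non-increasing, it leaves a posterior variance $s^2\le s_t^2(x;e_t/K)$. The posterior means are i.i.d. Gaussian with variance $v_1(x)-s^2$. Each remaining user therefore has expected regret

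$$\gamma_K\Big(\sqrt{v_1(x)}-\sqrt{v_1(x)-s^2}\Big)\le\frac{\gamma_Ks^2}{\sqrt{v_1(x)}}\le\gamma_Ks.\tag{6}$$

Such users exist only where $e_t(x)<1$.

**Proof of Theorem 4, part 3.** Exploration costs at most $\gamma_K(\sqrt{Kv_t}+\epsilon\sigma)$. Where $e_t(x)<1$, we have $1/\sqrt{v_1(x)}=e_t(x)/\sqrt{Kv_t}$. By (6) and Lemma 7, the remaining users cost at most

$$\frac{\gamma_KK}{\sqrt{Kv_t}}\sum_x\nu(x)\frac{e_t(x)}K\,s_t^2(x;e_t/K)\le\gamma_K\sqrt{Kv_t}.\qquad∎$$

**Proof of Theorem 6, part 1.** Exploration costs at most $\gamma_K((\sigma Kv_t)^{1/3}+\epsilon\sigma)$. If $e_t<1$, then (3), (6) and Jensen's inequality bound the remaining cost by $\gamma_K\sqrt{Kv_t/e_t}=\gamma_K(\sigma Kv_t)^{1/3}$. ∎

## Appendix B. The Lower Bound for Separable Priors

### B.1 The Instance

Set

$$\ell=\log K,\qquad\rho=\frac1\ell,\qquad\delta=\frac1{4\ell},\qquad\eta=\frac1{\sqrt\ell},\qquad\lambda=\frac{c_0K}\ell,\qquad D=\lceil4\ell^3\rceil.$$

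The small absolute constant $c_0$ is fixed in Step 5, and $K_0$ is chosen afterwards. The constants in Steps 2 to 5 do not depend on $c_0$.

Take $K$ unit vectors in $\mathbb R^D$ whose pairwise inner products are at most $\rho$ in absolute value. They exist because, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability by $K(K-1)e^{-D\rho^2/2}<1$. Let $G$ be their Gram matrix, and put

$$S=(1-K^{-2})G+K^{-2}I.$$

The contexts are the standard basis vectors of $\mathbb R^K$. Independently for each item, draw independent vectors

$$f_a\sim N(0,S),\qquad g_a\sim N(0,\delta^2S),\qquad h_a\sim N(0,K^4S).$$

The three outcomes have independent noise, with the following parameters.

| Outcome | Mean at $x$ | Noise variance | Delay |
|---|---|---|---|
| 1 | $f_a(x)$ | $K^{-2}$ | $2L-1$ |
| 2 | $h_a(x)$ | $m_0KL/\lambda$ | $2L-1$ |
| 3 | $g_a(x)-h_a(x)$ | $m_0L/\lambda$ | $2L(K-1)$ |

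The prior is separable and positive definite, $R_a=f_a+g_a$, and $\epsilon\le K^{-3}$. Put $N=T-2L\le2KL$. The delays have three consequences:

- No outcome is visible in batches $1,\dots,2L$.
- No third outcome is visible in batches $1,\dots,N$.
- Through batch $T$, all visible first and second outcomes come from batches $1,\dots,N$, and all visible third outcomes come from batches $1,\dots,2L$.

### B.2 Proof of Theorem 2

**Step 1: The full-feedback variance.** For $t\ge T-L$ we have $n_3(t)\ge L$ and $n_2(t)\ge KL$. In each context, add the average of $L$ batches of third outcomes to the average of $KL$ batches of second outcomes. The result is $g_a$ plus independent $N(0,\frac2\lambda I)$ noise.

Project this vector onto the range of $G$, which has dimension at most $D$. The mean squared error for $g_a$, averaged over contexts, is at most $2D/(\lambda K)+K^{-2}$. A single first outcome estimates $f_a(x)$ with an independent error of variance $K^{-2}$. The posterior mean does at least as well, so

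$$v_t\le\frac{2D}{\lambda K}+\frac2{K^2}\le\frac{C\ell^4}{K^2}.$$

**Step 2: Each item competes in few contexts.** Define $z$ by $K\bar\Phi(z)=5\ell$. For large $K$ we have $5\eta\le z\le\sqrt{2\ell}$. For each $x$,

$$\mathbb P\big(\max_af_a(x)<z\big)\le K^{-5}.\tag{7}$$

Put $\tau=z-4\eta$ and $\mathcal C_a=\{x:f_a(x)\ge\tau\}$. The bound $\phi(y)/\bar\Phi(y)\le y+1$ for $y\ge0$ gives

$$\bar\Phi(\tau)\le\bar\Phi(\tau-\eta)\le e^{5\eta(z+1)}\bar\Phi(z)\le C\ell/K.\tag{8}$$

For $x\ne x'$, the covariance of $(f_a(x),f_a(x'))$ is at most $(1+\rho)I$ and has determinant at least $1-\rho^2$. The density of this pair is thus at most twice that of $N(0,(1+\rho)I)$. Since $\tau/\sqrt{1+\rho}\ge\tau-\eta$, both contexts lie in $\mathcal C_a$ with probability at most $2\bar\Phi(\tau-\eta)^2$. Hence

$$\mathbf E|\mathcal C_a|^2\le C\ell^2.\tag{9}$$

**Step 3: Information about quality requires both cohorts.** Split $h_a=h_a'+h_a''$ into independent Gaussian parts, with $h_a'\sim N(0,K^2I)$. Let $\mathcal G$ be generated by the policy's random seeds, all $f_a$ and $h_a''$, and the first two outcomes of the users in batches $1,\dots,N$. The allocations in those batches are $\mathcal G$-measurable, and $g$ is independent of $(\mathcal G,h')$. Define

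$$\alpha_a(x)=\frac\lambda{KL}\sum_{s\le N}q_{s,a}(x),\qquad\beta_a(x)=\frac\lambda L\sum_{s\le2L}q_{s,a}(x).$$

Then $\sum_a\beta_a(x)=2\lambda$, and $\beta$ is independent of $f$.

Given $\mathcal G$, the variables $h'_a(x)$ are independent Gaussians with precisions $K^{-2}+\alpha_a(x)$. The average of the third outcomes for $(a,x)$ over batches $1,\dots,2L$ has noise precision $\beta_a(x)$. After a known shift, this average therefore measures $g_a(x)$ with an independent Gaussian error of precision

$$\omega_a(x)\le\min\{\beta_a(x),\ \alpha_a(x)+K^{-2}\}.\tag{10}$$

Let $\hat g_a$ be the mean of $g_a$ given $\mathcal G$ and these third outcomes. Given $\mathcal G$, the vectors $\hat g_a$ are independent centered Gaussians. Writing $P=\delta^2S$, their covariances satisfy

$$P-\big(P^{-1}+\operatorname{diag}\omega_a\big)^{-1}\preceq P\,(\operatorname{diag}\omega_a)\,P,$$

because $I-(I+M)^{-1}\preceq M$ for $M\succeq0$. Put $\Omega_a=\sum_x\omega_a(x)$ and $\kappa_a^2(x)=\operatorname{Var}(\hat g_a(x)\mid\mathcal G)$. We obtain

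$$\kappa_a^2(x)\le\min\big\{\delta^2,\ \delta^4\big(\beta_a(x)+\rho^2\Omega_a\big)\big\}.\tag{11}$$

**Step 4: A focused policy creates little overlap.** Fix $x$. If $\beta_a(x)>0$, let $\hat f_a$ be the first outcome of the first user with context $x$ who received $a$. Otherwise put $\hat f_a=+\infty$. The event $F_a=\{\hat f_a<\tau+\eta\}$ belongs to $\mathcal H_s$ for all $s\ge4L$.

Let $E$ be the event that all of the following hold:

- $\max_af_a(x)\ge z$;
- $|g_a(x)|\le\eta$ for all $a$;
- $|\hat f_a-f_a(x)|\le\eta$ whenever $\beta_a(x)>0$.

Since $\eta/\delta=4\sqrt\ell$ and $K^{-1}\le\delta$, inequality (7) and Gaussian tails give $\mathbb P(E^c)\le K^{-5}+4K^{-7}$.

On $E$, the optimal item has $f_a(x)\ge z-2\eta$, so its event $F_a$ fails. Also on $E$, the conditions $\beta_a(x)>0$ and $x\notin\mathcal C_a$ together imply $F_a$. For a focused policy and $s\ge4L$, it follows that

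$$\begin{aligned}\mathbf E\sum_aq_{s,a}(x)\mathbf 1\{\beta_a(x)>0,\ x\notin\mathcal C_a\}&\le\mathbb P(E^c)+K^2\sum_a\mathbb P(A^*(x)=a,\ F_a)+K\epsilon\\&\le(1+K^2)\,\mathbb P(E^c)+K\epsilon\ \le\ \frac1K.\end{aligned}$$

For $s<4L$ the left side is at most one.

In (10), use the first bound when $x\in\mathcal C_a$ or $\beta_a(x)=0$, and the second bound otherwise. With (8), this gives

$$\mathbf E\sum_a\Omega_a\le2\lambda K\bar\Phi(\tau)+\frac\lambda L\Big(4L+\frac NK\Big)+1\le C\lambda\ell=Cc_0K.\tag{12}$$

**Step 5: Most contexts remain uncertain.** Call $x$ *exceptional* if at least one of the following holds:

- (a) $\max_af_a(x)<z$.
- (b) Some item $a$ has $x\in\mathcal C_a$ and $\delta^2\beta_a(x)>\frac14$.
- (c) Some item $a$ has $x\in\mathcal C_a$ and $\delta^2\rho^2\Omega_a>\frac14$.

Case (a) has probability at most $K^{-5}$. By Markov's inequality and the independence of $\beta$ and $f$, case (b) has probability at most $8\delta^2\lambda\bar\Phi(\tau)\le Cc_0\delta^2$.

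By Cauchy–Schwarz, Markov's inequality, (9) and (12), the expected fraction of contexts in case (c) is at most

$$\frac1K\Big(\sum_a\mathbf E|\mathcal C_a|^2\Big)^{1/2}\Big(4\delta^2\rho^2\,\mathbf E\sum_a\Omega_a\Big)^{1/2}\le C\sqrt{c_0}\,\delta.$$

Choose $c_0$ small and then $K_0$ large, so that the expected fraction of exceptional contexts is at most $\delta/20$. At every other context, (11) gives $\kappa_a^2(x)\le\delta^2/2$ for all $a$ with $x\in\mathcal C_a$.

**Step 6: From uncertainty to regret.** For independent standard normals $Z_a$, define

$$M_x(\kappa)=\mathbf E_Z\max_a\big(f_a(x)+\kappa_aZ_a\big).$$

This function is convex and even in each $\kappa_a$, so it is non-decreasing on $\kappa_a\ge0$. A scalar argument denotes a constant vector.

Every decision through batch $T$ is measurable with respect to the information defining $\hat g$. Its expected reward at $x$ is therefore at most $\mathbf E\max_a(f_a(x)+\hat g_a(x))$. For $t\le T$ we get

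$$\mathrm{Reg}_t\ge\frac1K\sum_x\mathbf E\big[M_x(\delta)-M_x(\kappa(x))\big],\tag{13}$$

and each bracket is non-negative.

Suppose $x$ is not exceptional. Raise $\kappa_a(x)$ to $\delta/\sqrt2$ if $x\in\mathcal C_a$, and to $\delta$ otherwise. Compare the resulting maximum with the one in which every coefficient is $\delta/\sqrt2$. When $\max_a|Z_a|\le4\sqrt\ell$, both maxima are attained by items with $x\in\mathcal C_a$, so they agree. Otherwise they differ by at most $\delta\max_a|Z_a|$. Hence

$$M_x(\kappa(x))\le M_x(\delta/\sqrt2)+2\delta K\phi(4\sqrt\ell)\le M_x(\delta/\sqrt2)+\delta K^{-7}.$$

Let $\Psi_x=M_x(\delta)-M_x(\delta/\sqrt2)$. Then $0\le\Psi_x\le\delta\gamma_K$. Since the $f_a(x)$ are independent standard normals,

$$\mathbf E\Psi_x=\gamma_K\Big(\sqrt{1+\delta^2}-\sqrt{1+\delta^2/2}\Big)\ge\gamma_K\delta^2/5.$$

Dropping the exceptional contexts from (13) gives

$$\mathrm{Reg}_t\ge\frac{\gamma_K\delta^2}5-\delta\gamma_K\cdot\frac\delta{20}-\delta K^{-7}\ge\frac{\gamma_K\delta^2}{10}\ge\frac c{\ell^2}.\qquad∎$$

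### B.3 Proof of Corollary 3

After the change, only second outcomes are visible in batches $1,\dots,N$. They are independent of $(f,g)$, so $p_{s,a}(x)=1/K$ in those batches. Every outcome visible by batch $T$ comes from them. By (3), $\sigma_{t,a}^2(x)\le Kv_t(x)/(1-\epsilon)$.

Step 1 used only one first outcome per context, so $v_t\le C\ell^4/K^2$ still holds for $t\ge T-L$. Lemma 8 gives

$$\mathrm{Reg}_t\le\sqrt{2K\ell\,v_t}+O(\epsilon)\le C\ell^{5/2}/\sqrt K.\qquad∎$$

## Appendix C. The Lower Bounds for General Priors

### C.1 The Instance

The two contexts are the standard basis vectors of $\mathbb R^2$. We call them *scouts* ($x_S$) and *followers* ($x_F$). Each item has independent standard normal variables $f_a,g_a,\xi_{a,1},\dots,\xi_{a,4}$. Its mean outcome vectors are

$$\big(f_a,\ g_a,\ f_a+\zeta\xi_{a,1}\big)\ \text{ at }x_S,\qquad\big(\xi_{a,2},\ \xi_{a,3},\ \delta g_a+\zeta\xi_{a,4}\big)\ \text{ at }x_F.$$

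Take $V=\operatorname{diag}(\zeta^2,m_0/\lambda,1)$, delays $(0,0,T)$ and $r=(0,0,1)$. The parameters $\delta\in(0,1]$ and $\lambda>0$ are chosen below. We require $\zeta\in(0,1]$ and $3\zeta^2\le\delta^2/(\lambda T)$.

The prior covariance is positive definite and $\sigma^2\le2$. Under full feedback, estimate $f_a$ by one scout's first outcome and $g_a$ by the scouts' average second outcome. For $2\le t\le T$ this gives

$$v_t\le\frac{3\zeta^2}2+\frac{\delta^2}{2\lambda(t-1)}\le\frac{\delta^2}{\lambda(t-1)}.\tag{14}$$

Let $B_a=\{f_a\le\max_{a'\ne a}f_{a'}-1\}$, so that $\mathbb P(B_a)\ge\bar\Phi(1/\sqrt2)>\frac15$. Define

$$Q=\mathbf E\sum_{s\le T}\sum_aq_{s,a}(x_S)\mathbf 1_{B_a},\qquad G_t=\mathbf E\sum_aq_{t,a}(x_F)\big(\max_{a'}g_{a'}-g_a\big).$$

No third outcome is visible through batch $T$, so the decisions are independent of all $\xi_{a,1}$ and $\xi_{a,4}$. By Jensen's inequality, for $t\le T$,

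$$\mathrm{Reg}_t\ge\frac{\delta G_t}2\qquad\text{and}\qquad\sum_{s\le T}\mathrm{Reg}_s\ge\frac Q2.\tag{15}$$

**Lemma 9 (Followers Need Scouts).** *There are absolute constants $c_1,c_2>0$ such that any policy with $\lambda Q\le c_1K/\log K$ has $G_t\ge c_2/\sqrt{\log K}$ for all $t\le T$.*

*Proof.* Define $z$ by $\bar\Phi(z)=1/(4K)$, so that $1\le z\le2\sqrt{\log K}$. Let

$$E_a=B_a\cap\Big\{0\le\max_{a'\ne a}g_{a'}\le z\Big\}.$$

This event has probability at least $1/20$ and is independent of $g_a$. Put

$$E_a^0=E_a\cap\{-2\le g_a\le-1\},\qquad E_a^1=E_a\cap\{z+1/z\le g_a\le z+2/z\}.$$

Then $\mathbb P(E_a^0)\ge1/150$. Also $\mathbb P(E_a^1)\ge c/K$, because $\phi(z+2/z)/z\ge e^{-4}\bar\Phi(z)$.

Let $A$ be the item given to a uniformly random follower in batch $t$. The events $E_a^0\cap\{A=a\}$ are disjoint, and on each the gap in $g$ is at least $1$. The events $E_a^1\cap\{A\ne a\}$ are also disjoint, and on each the gap is at least $1/z$. Averaging the two resulting bounds gives

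$$G_t\ge\frac c{zK}\sum_a\Big(\mathbb P(A=a\mid E_a^0)+\mathbb P(A\ne a\mid E_a^1)\Big).\tag{16}$$

Let $\mathrm{KL}_a$ be the divergence of the law of $(\mathcal H_t,A)$ given $E_a^0$ from its law given $E_a^1$. Couple the two conditional priors so that only $g_a$ differs. It then differs by at most $z+4$. Among visible outcomes, $g_a$ affects only the scouts' second outcomes for item $a$. Joint convexity and the chain rule for relative entropy give

$$\mathrm{KL}_a\le\frac{\lambda(z+4)^2}2\,\mathbf E\Big[\sum_{s<t}q_{s,a}(x_S)\ \Big|\ E_a^0\Big].$$

Since $E_a^0\subset B_a$, we obtain $\sum_a\mathrm{KL}_a\le75\lambda(z+4)^2Q$. This is at most $K/2$ when $c_1$ is small enough. By Pinsker's and Jensen's inequalities, the sum in (16) is at least $K-\sum_a\sqrt{\mathrm{KL}_a/2}\ge K/2$. ∎

### C.2 Completing the Proof of Theorem 5

**Part 1.** Take $\delta=(Kv)^{1/3}$ and $\lambda=K/(\delta T)$. Then (14) gives $v_t\le vT/(t-1)$.

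Either $Q>c_1\delta T/\log K$, or Lemma 9 applies. In both cases, (15) gives $\sum_{t\le T}\mathrm{Reg}_t\ge c\,\delta T/\log K$.

**Part 2.** Take $\delta=1$ and $\lambda=c_1K/(2\log K)$. Then (14) gives the stated bound on $v_t$. By Lemma 9 and (15), it suffices to show that $Q\le2$ under Thompson sampling.

Let $\hat f_a$ be the first outcome of the first scout who receives $a$ in batch 1, or zero if there is none. Put

$$\hat B_a=\Big\{\hat f_a\le\max_{a'\ne a}\hat f_{a'}-\tfrac12\Big\}\in\mathcal H_2.$$

Let $E$ be the event that every item reaches a scout in batch 1, and that $|\hat f_a-f_a|<\frac18$ and $|\zeta\xi_{a,1}|<\frac18$ for all $a$. On $E$, the event $B_a$ implies $\hat B_a$, which in turn implies $A^*(x_S)\ne a$. For $s\ge2$ it follows that

$$\mathbf E\sum_aq_{s,a}(x_S)\mathbf 1_{B_a}\le\mathbb P(E^c)+\sum_a\mathbb P\big(A^*(x_S)=a,\ \hat B_a\big)+K\epsilon\le2\,\mathbb P(E^c)+K\epsilon.$$

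For either version of the algorithm, $\mathbb P(E^c)\le Ke^{-m_0/K}+4K\bar\Phi(1/(8\zeta))$. The last display is therefore at most $1/T$ once $\zeta$ is small and $m_0$ is large. The first batch contributes at most one to $Q$, so $Q\le2$. ∎
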